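\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Localized Risk Bounds for Multi-Class Margin Classifiers,\\ Tight up to an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the risk of margin classifiers with $k$ labels under a fixed distribution. At margin $\delta$, the bound of Maximov and Reshetova has a complexity term of order $k\fR_n/\delta$. We show that the Rademacher complexity $\fR_n$ can be replaced by a local one, taken at radius about $\delta/\sqrt k$. Up to an absolute constant the new term is never larger. It can be smaller by a power of $k$, even when all distribution-free bounds are vacuous. For every class of quantized scores and every distribution, the local complexity determines, within a factor $O(\log^*k)$, the largest uniform deviation among $k$-class problems built from that class. We prove that this iterated logarithm cannot be removed.
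\end{abstract}
\qquad\qquad {\bf Keywords:} statistical learning, multi-class margin, local Rademacher complexity

\section{Introduction}
A risk bound says how far the error of a classifier can exceed its error on the training sample. For two labels, margin bounds express this gap through the Rademacher complexity $\fR_n$ of the scoring functions. This quantity depends on the distribution of the data, so it remains useful for classes of very large or infinite dimension.

With $k$ labels one also has to find the dependence on $k$. Koltchinskii and Panchenko \cite{KP} obtained the factor $k^2$. Kuznetsov, Mohri and Syed \cite{KMS} and Maximov and Reshetova \cite{MR} reduced it to $k$, and Theorem~1 of \cite{MR} has the complexity term $4k\fR_n/\delta$. Particular classes show that the factor in front of $\fR_n$ has to be linear \cite{MR,FR}.

Later work reached $\sqrt k$, up to logarithms, by measuring capacity on the worst possible sample \cite{G,MLG,FR}. These bounds no longer adapt to the distribution. Neither kind of bound dominates the other, and both can miss the correct power of $k$. We look for a quantity, attached to a single score class and the given distribution, that gives the correct dependence on $k$.

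\paragraph{Contribution.} We prove the following.
\begin{itemize}
\item[$a)$] A margin bound in which $\fR_n$ is replaced by a localized complexity (Theorem~\ref{thm:main}). It holds for arbitrary real-valued scores. Up to constants it implies both Theorem~1 of \cite{MR} and the margin bound given by the inequality of Foster and Rakhlin \cite{FR}, and it can be polynomially smaller than both.
\item[$b)$] A lower bound for \emph{every} class of quantized scores, every distribution and every sample size, which matches the upper bound within $O(\log^*k)$ (Theorem~\ref{thm:lower}).
\item[$c)$] A class for which the factor $\log^*k$ really occurs (Theorem~\ref{thm:logstar}).
\end{itemize}

\paragraph{Paper structure.} Section~2 contains the upper bound, its covering number form and the lower bounds. Section~3 compares them with earlier results, and Section~4 states what remains open.

\section{Localized multi-class learning guarantees}
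Let $\Y=\{1,\dots,k\}$ with $k\ge2$. Let $P$ be a distribution on $\X\times\Y$ with marginal $P^\X$, and let $P_n$ be the empirical measure of $n$ independent examples. Label $j$ has a class $\F_j$ of measurable real-valued scores on $\X$. All classes are taken countable to avoid questions of measurability. The margin of $f=(f_1,\dots,f_k)\in\tilde\F=\F_1\times\dots\times\F_k$ is
\[
m_f(x,y)=f_y(x)-\max_{j\ne y}f_j(x),
\]
and an error is the event $m_f\le0$. For a class $\G$ on a probability space $(\Z,Q)$ put
\[
\fR_n(\G)=\bE\sup_{g\in\G}\frac1n\sum_{i=1}^n\e_ig(z_i),
\]
with independent $z_i\sim Q$ and independent uniform signs $\e_i$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Fix $\delta>0$. If all scores take values in $\delta\bZ$, we call them \emph{quantized} and put $V=\delta\bZ$. Otherwise we put $V=\bR$. An \emph{extension} is a probability space $(\Z,Q)$ with a measurable map $x:\Z\to\X$ of law $P^\X$, that is, an observation together with side information. A \emph{recoding} is a measurable map $\chi:\Z\times V\to V$ that is $1$-Lipschitz in its second argument. It acts on a score $g$ by $(\chi g)(z)=\chi(z,g(x(z)))$. A \emph{test} is a recoding with values in $[0,\delta]$. Define the local complexity
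\begin{equation}\label{eq:L}
\fL_n(\delta,\eta)=\sup\bigl\{\fR_n(\G):\ \G\subseteq\chi\F_j,\quad Q(g-g')^2\le\eta\delta^2\ \text{ for all }g,g'\in\G\bigr\},
\end{equation}
where the supremum also runs over labels $j$, extensions and tests $\chi$. It involves one score class at a time and is nondecreasing in $\eta$. By the contraction principle it is at most $\max_j\fR_n(\F_j)$.

Let $\ell_0=k$ and $\ell_i=\max\{1,\log\ell_{i-1}\}$, and let $\log^*k$ be the first $i\ge1$ with $\ell_i=1$. Put
\begin{equation}\label{eq:C}
\fC_n(\delta)=\min_{1\le s\le\log^*k}\Bigl[\fL_n\Bigl(\delta,\frac{\ell_s}{k}\Bigr)+\sum_{i=1}^{s-1}\fL_n\Bigl(\delta,\frac1{k\ell_i}\Bigr)\Bigr].
\end{equation}
The choices $s=1$ and $s=\log^*k$ give
\begin{equation}\label{eq:compare}
\fC_n(\delta)\le\min\Bigl\{\max_j\fR_n(\F_j),\ \ (\log^*k)\,\fL_n(\delta,1/k)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $t>0$. With probability at least $1-2e^{-2t^2}$, all $f\in\tilde\F$ and all $\delta\in\{1,\frac12,\frac14,\dots\}$ satisfy
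\[
P\{m_f\le0\}\le P_n\{m_f<\delta\}+\frac{Ck}{\delta}\,\fC_n(\delta)+\Bigl(\frac{\log\log_2(2/\delta)}{n}\Bigr)^{1/2}+\frac t{\sqrt n}.
\]
Moreover, for each $\delta$ one may compute $\fC_n(\delta)$ for any nonrandom classes $\G_1,\dots,\G_k$ such that every member of $\F_j$ is uniformly within $\delta/8$ of a member of $\G_j$.
\end{theorem}

The restriction to dyadic margins affects only constants. So, by \eqref{eq:compare}, this contains Theorem~1 of \cite{MR} up to constants.

The proof takes three lemmas, and we first list the standard tools. Let $\G_1,\dots,\G_N$ be classes of functions with $|g|\le1$ and $Qg^2\le v$. Then
\begin{align}
\fR_n\Bigl(\bigcup_l\G_l\Bigr)&\le\max_l\fR_n(\G_l)+\sqrt{\frac{2\log N}{n}},\label{eq:U1}\\
\fR_n\Bigl(\bigcup_l\G_l\Bigr)&\le C\Bigl(\max_l\fR_n(\G_l)+\sqrt{\frac{v\log N}{n}}+\frac{\log N}{n}\Bigr).\label{eq:U2}
\end{align}
Indeed, $Z_l=\sup_{g\in\G_l}\sum_i\e_ig(z_i)$ is sub-Gaussian with variance factor $n$ by bounded differences, which gives \eqref{eq:U1}. By Bousquet's inequality, $Z_l\le\bE Z_l+\sqrt{2x(nv+2\bE Z_l)}+x/3$ with probability at least $1-e^{-x}$, which gives \eqref{eq:U2}. See \cite[Chapters 6 and 12]{BLM}. We also use Talagrand's minoration \cite[Theorem 5.3.3]{T}: if $t_1,\dots,t_N\in[-1,1]^n$ are at Euclidean distance at least $D$ from each other, then
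\begin{equation}\label{eq:sud}
\bE\max_l\langle\e,t_l\rangle\ge c\min\{D\sqrt{\log N},\,D^2\}.
\end{equation}

In the lemmas we rescale to $\delta=1$ and write $\fL(\eta)=\fL_n(1,\eta)$. Put
\[
d(v,v')=\min\{1,|v-v'|\},\qquad\rho(g,g')^2=Q\,d(g,g')^2 .
\]
Diameters in the lemmas refer to the pseudometric $\rho$.

A random test lets us handle unbounded scores. Let $\omega=(\omega_m)_{m\in\bZ}$ be independent fair bits, and let $\theta_\omega:\bR\to[0,1]$ be their piecewise linear interpolation. Then
\begin{equation}\label{eq:hash}
|\theta_\omega(v)-\theta_\omega(v')|\le d(v,v')\le8\,\bE_\omega|\theta_\omega(v)-\theta_\omega(v')|.
\end{equation}
The first inequality is clear. For the second, put $a_m=(1-|v-m|)_+-(1-|v'-m|)_+$, so that $\sum a_m=0$ and $\sum ma_m=v-v'$. The difference in \eqref{eq:hash} equals $\sum(\omega_m-\frac12)a_m$, and its mean absolute value is at least $\frac12\max|a_m|$. If $|v-v'|\ge2$, then $\max|a_m|\ge\frac12$. Otherwise $a$ is supported on four consecutive integers, and $|v-v'|\le4\max|a_m|$.

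Let $\fT(\G)$ be the Rademacher complexity of the functions $(z,\omega)\mapsto\theta_\omega(g(z))$, $g\in\G$. If $\chi$ is a recoding, then $\theta_\omega\circ\chi$ is a test for either choice of $V$. Hence
\begin{equation}\label{eq:cell}
\fT(\G)\le\fL(\eta)\quad\text{whenever }\G\subseteq\chi\F_j\text{ has squared diameter at most }\eta .
\end{equation}

The first lemma adapts Maurer's proof of the vector contraction inequality \cite{M}.

\begin{lemma}\label{lem:contr}
Let $\Phi:\Z\times V^p\to\bR$ be bounded and measurable, with $|\Phi(z,v)-\Phi(z,v')|\le\max_jd(v_j,v_j')$. Then
\[
\fR_n\bigl(\{\Phi(\cdot,g_1,\dots,g_p):g_j\in\G_j\}\bigr)\le8\sum_{j=1}^p\fT(\G_j).
\]
\end{lemma}
\begin{proof}
Fix the sample. For a tuple $g$ put $\Phi_i(g)=\Phi(z_i,g(z_i))$ and $\xi_i(g)=8\sum_j\e_{ij}\theta_{\omega_{ij}}(g_j(z_i))$, with new independent signs and bit sequences. The random function $\xi_i$ is symmetric. By Jensen's inequality and \eqref{eq:hash}, $\bE|\xi_i(g)-\xi_i(g')|\ge|\Phi_i(g)-\Phi_i(g')|$. So for any bounded functional $\Psi$,
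\begin{align*}
2\,\bE\sup_g[\Psi(g)+\e_i\Phi_i(g)]&=\sup_{g,g'}[\Psi(g)+\Psi(g')+\Phi_i(g)-\Phi_i(g')]\\
&\le\bE\sup_{g,g'}[\Psi(g)+\Psi(g')+|\xi_i(g)-\xi_i(g')|]=2\,\bE\sup_g[\Psi(g)+\xi_i(g)].
\end{align*}
In the last step we removed the absolute value by exchanging $g$ and $g'$, and then used the symmetry of $\xi_i$. Replace $\e_i\Phi_i$ by $\xi_i$ for $i=1,\dots,n$ in turn, and split the supremum over $j$.
\end{proof}

From now on fix an $s$ attaining the minimum in \eqref{eq:C}, and put
\[
a=\ell_s,\qquad L=\fL(a/k),\qquad\gamma=kL,\qquad h=nkL^2,\qquad\text{so that}\quad kh/n=\gamma^2 .
\]
The second lemma shows that $L$ controls entropy also at radii larger than its own.

\begin{lemma}\label{lem:split}
There are absolute constants $c_0,c_1\in(0,1)$ and $C_1$ with the following property. Let $0<\sigma\le1$ and $\gamma\le c_0\sigma$. Let $\chi$ be a recoding, and let $\G\subseteq\chi\F_j$ be finite with squared diameter at most $2^l/k$, where $l\ge0$ is an integer. Then $\G$ can be partitioned into at most $\exp\{C_1h(1/\sigma+l/a)\}$ sets of squared diameter at most $\sigma/k$. If $h<c_1$, one set is enough.
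\end{lemma}
\begin{proof}
We first halve the squared diameter. Suppose it is at most $r$, where $r\ge\sigma/k$. Take a maximal family $g_1,\dots,g_N$ with pairwise $\rho^2>r/8$. It gives a partition into $N$ sets of squared diameter at most $r/2$. Put $\nu=\min\{r,a/k\}$, so that $L\le c_0\nu$. We claim that
\begin{equation}\label{eq:half}
\log N\le CnL^2/\nu=Ch/\min\{kr,a\}.
\end{equation}

Assume $N\ge2$. Let $\zeta$ be an independent Bernoulli variable with mean $\nu/r$, and apply the test $\zeta\theta_\omega\circ\chi$. By \eqref{eq:hash}, the squared $L_2$ distances between the functions $\zeta\theta_\omega(g_i)$ lie in $[\nu/512,\nu]$. Their Rademacher complexity is therefore at most $L$.

Let $Y$ be the squared Euclidean distance between two of these functions on the sample. It is a sum of independent $[0,1]$-valued variables with mean $\mu\in[n\nu/512,n\nu]$, and $\bE Y^2\le\mu+\mu^2$. The inequalities of Khintchine and H\"older give
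\[
c_0n\nu\ge nL\ge c\,\bE\sqrt Y\ge c\mu/\sqrt{1+\mu}.
\]
For small $c_0$ this forces $n\nu$ to be large. In particular $N_0=\lfloor e^{n\nu/8192}\rfloor$ satisfies $\log N_0\ge n\nu/16384$.

By Chernoff's bound, $Y<n\nu/1024$ has probability at most $e^{-n\nu/4096}$. So with probability at least $1/2$, the first $N'=\min\{N,N_0\}$ functions are at squared distance at least $n\nu/1024$ from each other on the sample. Since $\log N'\le n\nu$, inequality \eqref{eq:sud} yields $nL\ge c\sqrt{n\nu\log N'}$. Thus $\log N'\le CnL^2/\nu\le Cc_0^2n\nu$, which is less than $\log N_0$ for small $c_0$. Hence $N'=N$, and \eqref{eq:half} follows.

Now apply \eqref{eq:half} with $r=2^i/k$ for $i=l,l-1,\dots$, as long as $2^i>\sigma$. The sum of $1/\min\{2^i,a\}$ over these $i$ is at most $2/\sigma+l/a$. If $h$ is below a small absolute constant, then \eqref{eq:half} gives $N=1$ at every step with $i\ge1$. For $\sigma=1$ these are all the steps. The last assertion is claimed, and used, only for $\sigma=1$.
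\end{proof}

The third lemma is the main step. Approximating all $k$ scores at once would cost entropy $kh\log k$. Instead, we approximate a small subset of them and use their maximum as a threshold. Few scores exceed this threshold, while the maximum of all scores rarely falls far below it. We bound the part below the threshold and repeat the argument above it.

\begin{lemma}\label{lem:max}
Let $A(z)$ be a nonempty subset of $\Y$ that depends measurably on a point $z$ of an extension, and let $M_f(z)=\max_{j\in A(z)}f_j(x(z))$. Then
\[
\fT(\{M_f:f\in\tilde\F\})\le Ck\,\fC_n(1).
\]
\end{lemma}
\begin{proof}
By monotone convergence we may restrict each $f_j$ to a finite subclass. Since $\fT\le1$, we may assume $\gamma\le c_0$. For a measurable threshold $b:\Z\to V$, let $f_j^b=f_j\vee b$ where $j\in A(z)$, and $f_j^b=b$ elsewhere. This is a recoding of $f_j$, and $\max_jf_j^b=M_f\vee b$. Put
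\[
\cE(b,T)=\Bigl\{f:\sum_j\rho(f_j^b,b)^2\le T\Bigr\},\qquad W(T)=\sup_b\fT\bigl(\{M_f\vee b:f\in\cE(b,T)\}\bigr),
\]
where empty classes are ignored. Let $T_i=4\ell_i^2$. If $b$ is the pointwise minimum of all scores, then $M_f\vee b=M_f$ and $\cE(b,T_0)$ contains every $f$. So it suffices to bound $W(T_0)$.

If $h<c_1$, then Lemma~\ref{lem:split} with $\sigma=1$ shows that each class $\{f_j^b\}$ has squared diameter at most $1/k$. Lemma~\ref{lem:contr} and \eqref{eq:cell} then give $W(T_0)\le8\gamma$. We assume from now on that $h\ge c_1$.

\emph{Step 1: cells.} Fix $b$, $T\ge1$ and $\sigma\in(0,1]$ with $\gamma\le c_0\sigma$. Divide the class $\{f_j^b\}$ into shells according to the least positive integer $q$ with $k\rho(f_j^b,b)^2\le2^{qa}$. Shell $q$ has squared diameter at most $2^l/k$, where $l=\lceil qa\rceil+2\le4qa$. Lemma~\ref{lem:split} divides it into at most $\exp\{C_1h(1/\sigma+4q)\}$ \emph{cells} of squared diameter at most $\sigma/k$. Fix a representative in each cell, and give the cell the weight
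\[
\kappa=C_1h(1/\sigma+4q)+q .
\]
For each label, $\sum e^{-\kappa}\le1$ over all its cells. Hence, for any given set of labels, at most $e^x$ tuples of cells have total weight at most $x$.

Let $\kappa_j$ and $g_j$ be the weight and the representative of the cell containing $f_j^b$. Its shell satisfies $q\le1+a^{-1}\log_2(1+k\rho(f_j^b,b)^2)$. By concavity, every $f\in\cE(b,T)$ has
\begin{equation}\label{eq:H}
\sum_j\kappa_j\le H:=Ckh\Bigl(\frac1\sigma+\frac{\log T}a\Bigr).
\end{equation}

\emph{Step 2: the last level.} Take $T=T_{s-1}$ and $\sigma=1$. Then $\log T\le4a$, so $H\le Ckh$. For a fixed tuple of cells, Lemma~\ref{lem:contr} and \eqref{eq:cell} bound the complexity of the functions $\theta_\omega(M_f\vee b)$ by $8\gamma$. By \eqref{eq:U1},
\begin{equation}\label{eq:last}
W(T_{s-1})\le8\gamma+\sqrt{2H/n}\le C\gamma .
\end{equation}

\emph{Step 3: raising the threshold.} Let $1\le i<s$ and $u=\ell_i$, and fix $b$. Use Step~1 with $T=T_{i-1}$, taking $\sigma=1/u$ if $\gamma u\le c_0$ and $\sigma=1$ otherwise. Since $\log T\le4u$, we have $H\le Ckhu$ in both cases. Put $r=\lceil k/u^2\rceil$. As $u^2\le k$, we have $r\le2k/u^2$.

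Given $f\in\cE(b,T)$, let $J$ be a uniformly random set of $r$ labels, and put $b'=\max_{j\in J}g_j\ge b$. At each point, a further random label is the strict maximum among the $r+1$ chosen values with probability at most $1/(r+1)$. So the expected number of $j$ with $g_j>b'$ is at most $(k-r)/(r+1)\le u^2$. Two applications of Markov's inequality give a set $J=J(f)$ with
\[
\sum_jQ\{g_j>b'\}\le3u^2\qquad\text{and}\qquad\sum_{j\in J}\kappa_j\le3rH/k .
\]
As $f$ varies, the number of possibilities for $J$ together with its cells is at most $e^{H'}$, where
\begin{equation}\label{eq:Hprime}
H'=r\log(ek/r)+3rH/k\le Ckh/u .
\end{equation}
These data determine $b'$. Pointwise $d(f_j^{b'},b')^2\le d(f_j^b,g_j)^2+\one\{g_j>b'\}$. Hence $\sum_j\rho(f_j^{b'},b')^2\le1+3u^2$, and $f\in\cE(b',T_i)$.

With $M=M_f\vee b$, write
\[
\theta_\omega(M)=\theta_\omega(M_f\vee b')+\Delta_f,\qquad\Delta_f=\theta_\omega(M\wedge b')-\theta_\omega(b').
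\]
By \eqref{eq:U1} and \eqref{eq:Hprime}, the first terms form a class of complexity at most $W(T_i)+C\gamma/\sqrt u$.

\emph{Step 4: the part below the threshold.} Since $M\ge f_j^b$ for each $j\in J$,
\[
|\Delta_f|\le e_f:=\max_{j\in J}d(f_j^b,g_j),\qquad Qe_f^2\le r/k\le2/u^2 .
\]

Suppose first that $\gamma u\le c_0$. Group the tuples $f$ by $J$ and by all $k$ cells. The logarithm of the number of groups is at most $k+H\le Ckhu$. In each group $b'$ is fixed, so Lemma~\ref{lem:contr} and \eqref{eq:cell} bound the complexity of the $\Delta_f$ by $8k\fL(1/(ku))$. Now \eqref{eq:U2} gives
\[
\fR_n(\{\Delta_f\})\le C\bigl(k\fL(1/(ku))+\gamma/\sqrt u+\gamma^2u\bigr).
\]

Suppose next that $\gamma u>c_0$. Group the tuples only by $J$ and its cells. Lemma~\ref{lem:contr}, \eqref{eq:cell} and \eqref{eq:U1} give $\fR_n(\{e_f\})\le8rL+\sqrt{2H'/n}\le C\gamma/\sqrt u$. With $Q_n$ the empirical measure, symmetrization yields
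\[
\fR_n(\{\Delta_f\})\le\bE\sup_fQ_ne_f\le\sup_fQe_f+2\fR_n(\{e_f\})\le C\bigl(1/u+\gamma/\sqrt u\bigr).
\]

In both cases we have shown that
\[
W(T_{i-1})\le W(T_i)+C\Bigl(k\fL\Bigl(\frac1{k\ell_i}\Bigr)+\frac\gamma{\sqrt{\ell_i}}+\min\Bigl\{\gamma^2\ell_i,\frac1{\ell_i}\Bigr\}\Bigr).
\]
For $1\le i<s$ we have $\ell_{i-1}=e^{\ell_i}\ge e\ell_i$. Summing geometric series gives $\sum_i\ell_i^{-1/2}\le C$ and $\sum_i\min\{\gamma^2\ell_i,1/\ell_i\}\le C\gamma$. Add the inequalities over $i$ and use \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\delta$ and the classes $\G_j$, which may be the $\F_j$ themselves. Let $\phi$ equal $1$ on $(-\infty,\frac14]$, equal $0$ on $[\frac34,\infty)$ and be linear in between. If the tuple $g$ approximates $f$ as in the statement, then $|m_f-m_g|\le\delta/4$, so
\[
\one\{m_f\le0\}\le\phi(m_g/\delta)\le\one\{m_f<\delta\}.
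\]
The margin is the difference of the two maxima given by $A(x,y)=\{y\}$ and $A(x,y)=\Y\setminus\{y\}$. The function $\frac14\phi(v_1-v_2)$ satisfies the hypothesis of Lemma~\ref{lem:contr}. Lemmas~\ref{lem:contr} and~\ref{lem:max} therefore give
\begin{equation}\label{eq:ramp}
\fR_n(\{\phi(m_g/\delta)\})\le Ck\,\fC_n(\delta)/\delta .
\end{equation}
We finish as in \cite{KP,MR}. Let $\delta=2^{1-i}$ and $t_i=t+\sqrt{\log i}$. By symmetrization and bounded differences, $\sup_g(P-P_n)\phi(m_g/\delta)$ is at most twice the right side of \eqref{eq:ramp} plus $t_i/\sqrt n$, except with probability $e^{-2t_i^2}\le i^{-2}e^{-2t^2}$. Sum over $i\ge1$.
\end{proof}

We next show that Theorem~\ref{thm:main} also contains the square-root bounds based on sup-norm covers, including the one for kernel classifiers.

\begin{theorem}\label{thm:cover}
Let $e^H$ be the least integer such that each $\F_j$, restricted to any $2n$ points, can be covered by $e^H$ sup-norm balls of radius $\delta/32$. Then the classes $\G_j$ in Theorem~\ref{thm:main} can be chosen so that
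\[
\frac k\delta\,\fC_n(\delta)\le C\Bigl(\sqrt{\frac{kH}n}+\frac{kH\log^*k}{n}\Bigr).
\]
\end{theorem}
\begin{proof}
Rescale to $\delta=1$. If $H=0$, take each $\G_j$ to be a singleton. Otherwise $H\ge\log2$, and we put $\tau=1/32$ and $p=4H/n$. In this proof $f$ denotes a member of $\F_j$.

A subfamily of $\F_j$ with $P\{|f-f'|>2\tau\}>p$ for all pairs has at most $e^H$ members. Otherwise take $N=e^H+1\le e^{2H}$ of them. Since $\binom N2e^{-pn}<1$, some $n$ points would separate every pair by more than $2\tau$, contrary to the definition of $H$. Take a maximal such subfamily, and assign to each $f$ a member $\pi f$ with $P\{|f-\pi f|>2\tau\}\le p$. Let $g_f=\pi f$ where $|f-\pi f|\le4\tau$, and $g_f=f$ elsewhere. Then $|f-g_f|\le1/8$, and we take $\G_j=\{g_f\}$.

With $P_n'$ the empirical measure of an independent sample,
\[
\bE\sup_fP_n\{g_f\ne\pi f\}\le2p+\bE\sup_f\bigl[P_n\{|f-\pi f|>4\tau\}-2P_n'\{|f-\pi f|>2\tau\}\bigr].
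\]
On the double sample let $v$ be the centre of a covering ball that contains $f$. The set $B=\{|v-\pi f|>3\tau\}$ lies between the two sets in the bracket, and there are at most $e^{2H}$ such sets. Swap the two samples at random in each coordinate. Then $n(P_nB-2P_n'B)$ is a sum of independent terms, each equal to $0$, equal to $-1$, or uniform on $\{1,-2\}$. Each term $\xi$ has $\bE e^{\xi/3}\le1$. So the expected supremum on the right is at most $6H/n$, and the left side is at most $14H/n$.

Now take a test $\chi$ and a subclass of $\chi\G_j$ with $L_2$ diameter at most $\sqrt\eta$. Replacing $g_f$ by $\pi f$ changes its complexity by at most $14H/n$. It leaves at most $e^H$ functions, of diameter at most $\sqrt\eta+2\sqrt p$. Subtracting one of them and applying \eqref{eq:U2} gives $\fL_n(1,\eta)\le C(\sqrt{\eta H/n}+H/n)$. Take $s=\log^*k$ in \eqref{eq:C}.
\end{proof}

For kernel scores of norm at most $\Lambda$ and a kernel bounded by $R^2$, one has $H=\tilde O(R^2\Lambda^2/\delta^2)$ \cite{Z02}. The leading term is then $\tilde O(R\Lambda\delta^{-1}\sqrt{k/n})$.

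We turn to lower bounds. Fix a class $\F$ with values in $\delta\bZ$ and a distribution $P^\X$, and compute $\fL_n$ and $\fC_n$ with all $\F_j=\F$. A $k$-class problem on an observation space $\Z$ is \emph{built from} $(\F,P^\X)$ if its score classes are $\chi_1\F,\dots,\chi_k\F$. Here each label has its own feature map $x_j:\Z\to\X$ of law $P^\X$ and its own recoding $\chi_j$. The joint law of the features and the true label is arbitrary. Let
\[
D^\pm_{n,k}=\sup\ \bE\sup_f\ \pm\bigl(P\{m_f\le0\}-P_n\{m_f<\delta\}\bigr),
\]
where the outer supremum is over these problems. For quantized scores the events $m_f\le0$ and $m_f<\delta$ coincide.

\begin{theorem}\label{thm:lower}
For every class $\F$ with values in $\delta\bZ$, every $P^\X$, every $n\ge1$ and every $k\ge2$,
\[
c\min\Bigl\{1,\frac k\delta\fL_n(\delta,1/k)\Bigr\}\le\max\{D^+_{n,k},D^-_{n,k}\}\le\frac{Ck}\delta\fC_n(\delta)\le\frac{Ck\log^*k}\delta\fL_n(\delta,1/k).
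\]
If $\F$ is finite, the lower bound holds for $D^+_{n,k}$ alone when $n\ge n_0(\F,P^\X,k)$.
\end{theorem}
\begin{proof}
A test of $\chi_j\F$ is a test of $\F$. The upper bounds thus follow from \eqref{eq:ramp}, symmetrization and \eqref{eq:compare}.

For the lower bound let $\delta=1$ and assume $\fL_n(1,1/k)>0$. Choose a test $\chi$ and a class $\G\subseteq\chi\F$ admissible in \eqref{eq:L}, with $\fR_n(\G)\ge\fL_n(1,1/k)/2$. Its members are $\{0,1\}$-valued. Fix $g_0\in\G$ and replace $\chi$ by the test $|\chi-g_0|$. As $|g-g_0|=(1-2g_0)(g-g_0)$, the complexity is unchanged. Now $0\in\G$ and $v:=\sup_\G Qg\le1/k$.

Put $\Delta_\pm=\bE\sup_\G\pm(Q-Q_n)g$. Centering the functions and introducing an independent empirical measure $Q_n'$ gives
\[
\fR_n(\G)\le\Delta_++\Delta_-+v/\sqrt n .
\]
For $g\in\G$, let $K$ count the indices where $g$ differs on the two samples. Then $\bE K\ge nQg$ and $\sqrt K\ge K/\sqrt n$. Since $0\in\G$, Khintchine's inequality yields
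\[
\Delta_+\ge\tfrac12\bE|(Q-Q_n)g|\ge\tfrac14\bE|(Q_n'-Q_n)g|\ge\frac{\bE\sqrt K}{4\sqrt2\,n}\ge\frac{Qg}{4\sqrt{2n}} .
\]
Therefore $\Delta:=\max\{\Delta_+,\Delta_-\}\ge\fR_n(\G)/8$.

Take the observation space $(\Z^k,Q^k)$. The true label is always $k$ and has the constant score $1$. Each label $j<k$ uses $\chi\F$ on coordinate $j$. An error occurs exactly when one of these $k-1$ scores equals $1$.

For $n$ points of $\Z$, let $\hat g$ be the first member of $\G$ that comes within $\Delta/2$ of the supremum defining $\Delta$. This rule is symmetric in the points. Put $p=\bE Q\hat g\le1/k$ and $\hat p=\bE Q_n\hat g$, so that $|p-\hat p|\ge\Delta/2$. Apply the rule separately to each coordinate $j<k$ of the sample. By independence and symmetry, the resulting classifier has expected risk $1-(1-p)^{k-1}$ and expected empirical error $1-(1-\hat p)^{k-1}$. These differ by at least
\[
(1-1/k)^{k-1}\bigl(1-(1-\Delta/2)^{k-1}\bigr)\ge c\min\{1,k\Delta\}.
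\]

The same construction with $\Delta_+$ in place of $\Delta$ bounds $D^+_{n,k}$. For finite $\F$ it remains to check that $\Delta_+\ge\Delta_-/2$ for large $n$. From any sequence of sample sizes tending to infinity, extract a subsequence along which the subset of $\F$ indexing $\G$ is constant and the law of $(\chi f)_{f\in\F}$ on $\{0,1\}^\F$ converges. By the central limit theorem, $\sqrt n\Delta_+$ and $\sqrt n\Delta_-$ have a common limit. The limit is positive, since one fixed admissible pair of functions at positive distance gives $\liminf_n\sqrt n\,\fL_n(1,1/k)>0$.
\end{proof}

If $\fL_n(\delta,\eta)$ decays like a power of $\eta$, the sum in \eqref{eq:C} is dominated by a geometric series, and the bounds match up to a constant. For example, let $\F$ consist of the indicators of finite sets of positive integers, and let $P^\X\{i\}=p_i\propto i^{-\lambda}$ with $\lambda>2$. Constants in this example may depend on $\lambda$. Here $\fR_n(\F)\asymp n^{-1/2}$, so \cite{MR} gives $k/\sqrt n$. Distribution-free bounds are vacuous, because every finite set is shattered. On the other hand,
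\[
\fL_n(1,\eta)\asymp\eta^{(\lambda-2)/(2\lambda-2)}n^{-1/2}\qquad\text{for }\eta\le1,\ n\ge\eta^{-2}.
\]
For the upper estimate put $r=\lceil\eta^{-1/(\lambda-1)}\rceil$ and group the sets by their traces on $\{1,\dots,r\}$. Then \eqref{eq:U2} gives $C(\sum_{i>r}\sqrt{p_i/n}+\sqrt{\eta r/n}+r/n)$. For the lower estimate take all subsets of $\{r',\dots,2r'\}$, where $r'$ is a large constant multiple of $r$. Each point contributes at least $c\sqrt{p_i/n}$. So for $n\ge k^4$ both $k\fC_n(1)$ and $\max\{D^+_{n,k},D^-_{n,k}\}$ have order
\begin{equation}\label{eq:zipf}
k^{\lambda/(2\lambda-2)}/\sqrt n .
\end{equation}
Every exponent of $k$ strictly between $1/2$ and $1$ occurs in this way.

In general the iterated logarithm is needed.

\begin{theorem}\label{thm:logstar}
For every sufficiently large $k$ there are a finite set $\X$, a distribution $P^\X$ and a class $\F\subseteq\{0,1\}^\X$ such that, with $\delta=1$ and for all sufficiently large $n$,
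\[
D^+_{n,k}\ge c\,k\,(\log^*k)\,\fL_n(1,1/k)>0 .
\]
\end{theorem}
\begin{proof}
We build a class with $S$ levels of equal complexity. A set of small diameter can use essentially one level, while the labels together can use all of them.

\emph{Step 1: the class.} Let $S\ge2$ and $\alpha=1/(4S^2)$. For $s=1,\dots,S$ define the integers
\begin{gather*}
B_s=b_1+\dots+b_{s-1},\qquad m_s=3\alpha^{-2}2^{(B_s+2)/\alpha},\qquad q_s=Sm_s,\\
K_s=q_s^3,\qquad b_s=S^2K_s,\qquad N_s=m_sK_s,
\end{gather*}
and put $R=N_S$. We have $B_s\le b_s$, $b_1\le2^{CS^2}$ and $b_{s+1}\le2^{b_s^C}$, so $\log^*(q_1\cdots q_S)\le CS$. For large $k$ we can therefore choose $S\ge c\log^*k$ with $q_1\cdots q_S<k$.

We measure mass by $\mu=kP^\X$. The set $\X$ consists of $S$ arrays and one point that carries the remaining mass. Array $s$ has $R$ rows of $N_s$ cells, ordered from left to right. Each cell has mass $1/(RK_s)$ and consists of $b_s$ points of equal mass. The whole array has mass $m_s$.

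To each string $\beta\in\{0,1\}^{RB_s}$ assign a word $u_s(\beta)\in\{1,\dots,N_s\}^R$ so that the following holds.
\begin{itemize}
\item[$(*)$] For any lists $\Lambda_1,\dots,\Lambda_R$ of at most $3K_s/\alpha^2$ positions each, at most $N_s$ strings $\beta$ have $u_s(\beta)_r\in\Lambda_r$ in $\alpha R$ or more rows $r$.
\end{itemize}
Such words exist. If they are independent and uniform, a given string has this many agreements with given lists with probability at most $2^R(3/(\alpha^2m_s))^{\alpha R}=2^{-R(B_s+1)}$. There are at most $2^{RN_s}$ systems of lists. So $(*)$ fails with probability at most $2^{RN_s}2^{-R(N_s+1)}<1$.

The members of $\F$ are the indicators of the sets built as follows, level by level. At level $s$ the earlier levels supply a string $\beta$ of $RB_s$ bits. Add an arbitrary common shift modulo $N_s$ to the entries of $u_s(\beta)$. This marks one cell in each row, and we call the union of the marked cells the \emph{window}. Choose any subset $W_s$ of the window. It supplies the next $Rb_s$ bits. Let $I_s$ be the union of the cells to the left of the marked ones, and let $E_s\subseteq I_s$ be any union of at most $q_s$ cells per row. The part of the set in array $s$ is $W_s\cup(I_s\setminus E_s)$.

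\emph{Step 2: the local complexity.} At each $z$, a test acts on $\{0,1\}$ as a constant, the identity or the negation. Let $w(x)$ be the conditional probability, given $x$, that it is not constant. Put $\nu=w\mu$ and $X(A)=\sum_{x\in A}\sqrt{\nu(x)}\,\xi_x$, with independent standard Gaussian $\xi_x$. By compactness of $[0,1]^\X$ and the central limit theorem,
\[
\limsup_n\sqrt{nk}\,\fL_n(1,1/k)\le\sup_{w,\mathcal A}\ \bE\max_{A\in\mathcal A}X(A),
\]
where $\mathcal A$ ranges over subfamilies with $\nu(A\triangle A')\le1$ for all pairs. We show that the right side is at most $CS\sqrt R$. We use the identity $X(A)=\sum_s[X(I_s)-X(E_s)+X(W_s)]$, and the bound $\sqrt{2v\log N}$ for the expected maximum of $N$ centered Gaussian variables of variance at most $v$.

There are at most $(N_s+1)^{Rq_s}$ sets $E_s$, each of mass at most $q_s^{-2}$. Since $N_s\le q_s^4$, they contribute at most $C\sqrt R$ per level.

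Fix $A^0\in\mathcal A$. The set $I_s\triangle I_s^0$ is covered by $A\triangle A^0$, $E_s$, $E_s^0$, $W_s$ and $W_s^0$, so its $\nu$-mass is at most $2$. Hence we may write $X(I_s)-X(I_s^0)=\sum_rZ_r(t_r)$. Here the $Z_r$ are two-sided Brownian motions, $t_r$ is the signed $\nu$-mass between the left ends of the two marked cells in row $r$, and $\sum_r|t_r|\le2$. As $\bE\sup_t(Z_r(t)-\sqrt R|t|)\le1/\sqrt R$, the sets $I_s$ contribute at most $3\sqrt R$ per level.

It remains to treat the sets $W_s$. Call a window of level $s$ \emph{heavy} if its $\nu$-mass is at least $1/(S^2K_s)$, and \emph{light} otherwise. For $A\in\mathcal A$, let $s^*$ be its last heavy level, with $s^*=0$ if there is none. There are at most $N_s2^{R(B_s+b_s)}\le2^{3Rb_s}$ possible sets $W_s$.

The levels after $s^*$ are light. The expected maximum of $X(W_s)_+$ over light windows is at most $C\sqrt{Rb_s/(S^2K_s)}=C\sqrt R$ per level.

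Over all windows of level $s$, the maximum of $X(W_s)_+$ has mean at most $CS\sqrt R$ and, by the Gaussian Poincar\'e inequality, variance at most $1$. Maximizing also over $s$ adds at most $S$ to the mean. So level $s^*$ contributes at most $CS\sqrt R$.

For the levels before $s^*$ we use $(*)$. In a heavy window, at least $2\alpha R$ marked cells have $\nu$-mass at least $2\alpha/(RK_s)$. At most $\alpha R$ rows have $|t_r|>2/(\alpha R)$. So in at least $\alpha R$ rows the marked cell has both this mass and $|t_r|\le2/(\alpha R)$. The cells with these two properties form lists that depend only on $\nu$, $A^0$ and $s$, with at most $2K_s/\alpha^2+1$ cells per row. Applying $(*)$ for each shift shows that at most $N_s^2$ strings $\beta$ can precede a heavy window of level $s$. Counting also $s^*$ and the earlier shifts, we find at most $SR^{S+1}$ possibilities for $W_1\cup\dots\cup W_{s^*-1}$. Each has mass at most $\sum_s1/K_s\le1$, so they contribute at most $CS\sqrt R$. Altogether,
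\begin{equation}\label{eq:small}
\limsup_n\sqrt{nk}\,\fL_n(1,1/k)\le CS\sqrt R .
\end{equation}

\emph{Step 3: the $k$-class problem.} Let $k'$ be the largest multiple of $q_1\cdots q_S$ below $k$, so $k'\ge k/2$. At level $s$, divide the labels $1,\dots,k'$ into groups of size $q_s$, and give each group one copy of array $s$. These copies have total mass $\sum_sk'm_s/q_s=k'$. Add one point of mass $k-k'$, and divide all masses by $k$ to obtain the law of the observation. Each label $j\le k'$ uses $\F$ on its own $S$ arrays. Its feature map sends everything else to the extra point of $\X$. The true label is $k$, with score $1$, and the remaining labels have score $0$. This problem is built from $(\F,P^\X)$, and its error set is the union $U$ of the $k'$ chosen sets.

Define $X$ on the new space as before, with $w=1$. By the central limit theorem,
\[
\liminf_n\sqrt{nk}\,D^+_{n,k}\ge\bE\max_UX(U)-\sqrt k .
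\]
Choose the sets level by level. At level $s$, use only the earlier levels to select shifts for which at least $k'R/2$ distinct cells are marked. This is possible because, under independent uniform shifts, each marked cell is shared with probability at most $q_s/N_s\le1/2$. Each label takes for $W_s$ the points of its window with $\xi_x>0$. It takes for $E_s$ the cells of $I_s$ marked by the other labels in its group.

At level $s$ the union then consists of the points with $\xi_x>0$ in all marked cells, and of a set of unmarked cells that is independent of the variables of this level. Its expected contribution to $X(U)$ is at least
\[
\frac{k'R}2\cdot\frac{b_s}{\sqrt{2\pi RK_sb_s}}\ge\frac{kS\sqrt R}{4\sqrt{2\pi}} .
\]
Summing over the levels gives $\liminf_n\sqrt{nk}\,D^+_{n,k}\ge ckS^2\sqrt R$. Compare this with \eqref{eq:small} and recall that $S\ge c\log^*k$. Finally $\fL_n(1,1/k)>0$, since two members of $\F$ can differ in a single point of $W_S$.
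\end{proof}

\section{Related works and discussion}
Most general bounds for score-based classifiers reduce the capacity of the margin class to that of the individual score classes. They differ in the capacity measure at which this reduction is made.

\paragraph{Rademacher complexity bounds.} The bounds of \cite{KP,KMS,MR} and the vector contraction inequality of \cite{M} use global Rademacher complexities. The closest result is Theorem~1 of \cite{MR}, which our Theorem~\ref{thm:main} strengthens at the price of a larger numerical constant. The lower bounds of \cite{MR,FR} use particular classes that vary only on a set of mass $1/k$. For such classes the diameter restriction in \eqref{eq:L} has no effect. Theorem~\ref{thm:lower} applies to every quantized class. Table~1 compares the complexity terms.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
Complexity term & Value in example \eqref{eq:zipf} & Paper\\
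\hline\hline
$k^2\fR_n/\delta$ & $k^2/\sqrt n$ & Koltchinskii and Panchenko \cite{KP}\\
$k\fR_n/\delta$ & $k/\sqrt n$ & Kuznetsov et al.\ \cite{KMS},\\
 & & Maximov and Reshetova \cite{MR}\\
$\tilde O(\sqrt k\,\bar\fR_n/\delta)$ & vacuous & Foster and Rakhlin \cite{FR}\\
$k\fC_n(\delta)/\delta$ & $k^{\lambda/(2\lambda-2)}/\sqrt n$, tight & Theorem~\ref{thm:main}
\end{tabular}
\caption{Margin bounds for general score classes. Here $\bar\fR_n$ is the largest empirical Rademacher complexity of a score class on $n$ points.}
\end{table}

\paragraph{Covering number based bounds.} Square-root dependence on $k$ through sup-norm covers is known \cite{Z04,G}, and we claim no novelty for the rate in Theorem~\ref{thm:cover}. For scores bounded by one and any $\beta>0$, the inequality of \cite{FR} gives the term $C_\beta\delta^{-1}\sqrt k\,\bar\fR_n\log^{3/2+\beta}(e/\bar\fR_n)$. Its proof, based on \cite{RV}, shows that $H\le C_\beta n\bar\fR_n^2\delta^{-2}\log^{1+\beta}(e/\bar\fR_n)$ when $\delta\ge C_\beta\bar\fR_n$. That term is informative only if $k\le\bar\fR_n^{-2}$, so Theorems~\ref{thm:main} and~\ref{thm:cover} imply the resulting risk bound. When a single norm constrains all the scores jointly, a milder dependence on $k$ is possible \cite{LDBK,LDZK}. Our bound does not exploit such constraints.

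\paragraph{Combinatorial dimension bounds.} Guermeur \cite{G} and Musayeva, Lauer and Guermeur \cite{MLG} obtain sublinear dependence on $k$ from fat-shattering dimensions. Attias and Kontorovich \cite{AK} bound this dimension for $k$-fold maxima, and \cite{AHMW} gives uniform convergence at the optimal scale. For classes of sets, $k$-fold unions can multiply the VC dimension by order $k\log k$ \cite{EA}. All these results concern the worst distribution. Our gain over them comes from the dependence on the actual one.

\paragraph{Local complexity bounds.} Local Rademacher complexities \cite{BBM} have been used in multi-class and multi-output learning to obtain fast rates in $n$ \cite{LLW,RK}. There the radius is tied to a small loss or variance. Here it is set by $\delta$ and $k$, and no assumption on the risk is needed. The estimate for the random set of labels in Lemma~\ref{lem:max} is the sampling principle familiar from Clarkson and Shor \cite{CS}. Property $(*)$ is a standard list-recovery property of random codes.

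\section{Conclusion}
In the multi-class margin bound, the Rademacher complexity can be localized at radius about $\delta/\sqrt k$. For each quantized class and each distribution, the local complexity determines the largest uniform deviation among the problems built from them within a factor of order $\log^*k$, and this factor is sharp. The upper bound holds for all real-valued scores, but our matching lower bound requires quantization. Finding a two-sided characterization for arbitrary real-valued classes remains open.

\end{document}
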